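# A SHARP MOMENTUM THRESHOLD FOR BARZILAI–BORWEIN STEPS WITH NESTEROV EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Barzilai–Borwein (BB) method converges on every strictly convex quadratic without any safeguard. The HA-AIPG method of Eiamniran, Cholamjiak, and Yao computes BB steps from extrapolated points and monitors the resulting trials. We ask how much momentum these trials tolerate without the monitor. For both classical BB rules, the answer is exactly $1/2$. With arbitrary weights in $[0,1/2]$, the iterates converge R-linearly on every strictly convex quadratic, and locally near every nondegenerate minimizer of a $C^2$ function. If positive weights converge to a limit above $1/2$, there is a four-dimensional strictly convex quadratic on which the iterates diverge geometrically, although they start from rest with a step below $1/L$. This includes the FISTA weights.

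**Keywords.** Barzilai–Borwein step, Nesterov extrapolation, momentum threshold, R-linear convergence, divergence.

**2020 Mathematics Subject Classification:** 90C20, 90C25, 65K05.

## 1. INTRODUCTION

Spectral step sizes and extrapolation are two inexpensive ways to speed up gradient descent. The basic test problem for both is

$$\min_{x\in\mathbb R^N} g(x):=\tfrac12\langle x-x^*,H(x-x^*)\rangle,\qquad 0\prec\mu I\preceq H\preceq LI. \tag{1.1}$$

Barzilai and Borwein [2] determine the step in $x_{k+1}=x_k-\gamma_k\nabla g(x_k)$ from the latest secant pair. Their method is non-monotone, yet Raydan proved that it solves (1.1) from every starting point [12]. Dai and Liao showed that the convergence is R-linear [4].

Nesterov's method and FISTA [11, 3] instead take a short step from an extrapolated point:

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\gamma_k\nabla g(y_k). \tag{1.2}$$

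The usual weights, which increase to one, are

$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_0=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2. \tag{1.3}$$

Eiamniran, Cholamjiak, and Yao combine the two devices in HA-AIPG [5]. For a smooth objective, their trial point is given by (1.2)–(1.3), with a spectral step computed from $y_k$ and $y_{k-1}$. The trial must pass two objective tests, one of which involves a fixed-step reference point. Their analysis rests on this monitor, and they expressly make no claim about the trial sequence alone.

This suggests the question studied here: *for which momentum weights does Raydan's theorem remain true?*

We prove that the threshold is $1/2$. Up to this value, the unmonitored sequence converges R-linearly for every step between the two BB values. Above it, each classical BB rule can diverge geometrically in dimension four. In particular, the trial sequence of [5], with its own weights and initialization, needs a safeguard even on (1.1). We do not claim that divergence occurs for typical initial points.

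## 2. PRELIMINARIES AND RELATED WORK

**2.1. Notation and preliminaries.** We translate $x^*$ to the origin and take $H=\operatorname{diag}(\lambda_i)$. For a scalar sequence, write $\bar\xi_k=\xi_k+\beta_k(\xi_k-\xi_{k-1})$. On (1.1), a coordinate with eigenvalue $\lambda$ obeys

$$\xi_{k+1}=a_k\bar\xi_k,\qquad a_k=1-\gamma_k\lambda. \tag{2.1}$$

We call $a_k$ its multiplier. If $\gamma=\|s\|^2/\langle s,Hs\rangle$, where $s$ has coordinates $s^l$, then

$$1-\gamma\lambda_i=\frac{\sum_l(\lambda_l-\lambda_i)(s^l)^2}{\sum_l\lambda_l(s^l)^2}. \tag{2.2}$$

The notation $A\asymp B$ means that $|A/B|$ lies between two positive constants. We use the Poincaré–Miranda theorem [7] in the following form.

**Lemma 2.1.** *Let $\Phi$ be a continuous map from a compact box in $\mathbb R^n$ to $\mathbb R^n$. Suppose that each $\Phi_i$ is positive on one of the two faces orthogonal to the $i$th axis and negative on the other. Then $\Phi$ has a zero.*

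**2.2. Spectral steps without momentum.** Raydan's theorem was extended to gradient methods with retards in [6]. Li and Sun obtained the factor $1-\mu/L$ for the BB method [9], and Yang and Yuan identified the sharp asymptotic factor $(L-\mu)/(L+\mu)$, including a local nonlinear version [13]. Li, Jiang, and Hong constructed open families of convergent BB runs that are not superlinear [8]. None of these results involves extrapolation.

Our passage from pointwise to uniform decay in Lemma 4.4 is a standard compactness argument for homogeneous systems, applied to the BB method in [14]. The change of variables relating the two BB rules is also standard; see [13, 14].

**2.3. Extrapolation with varying steps.** Secant steps from extrapolated points are used, with backtracking, in the ePlace family of circuit placers [10]. Assran and Rabbat showed that Nesterov's method can diverge when mini-batch sampling switches the curvature [1]. The scalar instability used below is of this switching type. Here, however, the Hessian is fixed and the BB rule must generate the switching itself. We obtain such runs by a shooting argument in the spirit of covering relations [15].

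## 3. MAIN RESULTS: THE UNMONITORED SPECTRAL SEQUENCE

**3.1. Spectral step-size selection.** For $k\ge1$, let $s_k=y_k-y_{k-1}$ and $d_k=\nabla g(y_k)-\nabla g(y_{k-1})$. When $s_k\ne0$, define

$$\gamma_k^{\rm BB1}=\frac{\|s_k\|^2}{\langle s_k,d_k\rangle},\qquad \gamma_k^{\rm BB2}=\frac{\langle s_k,d_k\rangle}{\|d_k\|^2}.$$

We allow any step satisfying

$$\gamma_k^{\rm BB2}\le\gamma_k\le\gamma_k^{\rm BB1}. \tag{3.1}$$

This covers the three rules in [5], namely the two endpoints and their geometric mean.

**3.2. The algorithm.**

> **Algorithm 1.** Choose $x_{-1}=x_0$, a first step $\gamma_0>0$, and weights $\beta_k\in[0,1]$. Apply (1.2) for $k\ge0$. For $k\ge1$, choose $\gamma_k$ by (3.1) if $s_k\neq0$, and anywhere in $[1/L,1/\mu]$ otherwise.

With the weights (1.3), this is the smooth form of HA-AIPG in which every trial is accepted and the spectral steps are not clipped.

**3.3. The threshold.** Theorem 4.5 proves convergence for weights up to $1/2$, and Theorem 4.9 proves divergence above $1/2$.

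The value has a simple explanation. A step $1/\lambda$ sends a resting coordinate from $1$ to $0$, but leaves it with velocity $-1$. If the following steps are very short, the coordinate coasts to $-(\beta+\beta^2+\cdots)$. This exceeds one in modulus exactly when $\beta>1/2$.

This observation proves neither theorem. For convergence, the difficulty is that a coordinate of $s_k$ can vanish while the same coordinate of $y_k$ is large, so Raydan's induction does not apply. For divergence, the coordinates that trigger the short steps must be removed and regenerated indefinitely.

## 4. THEORETICAL ANALYSIS

**4.1. Relaxed orbits.** In Sections 4.1–4.3, we enlarge $L$ if necessary so that $\kappa:=L/\mu\ge9$, and we set $\rho_0=1-1/\kappa$.

**Definition 4.1.** A *relaxed orbit* is a solution of (1.2) for (1.1), with arbitrary $x_{-1},x_0$, weights $\beta_k\in[0,1/2]$, and steps $\gamma_k\in[1/L,1/\mu]$, such that (3.1) holds whenever $k\ge1$ and $s_k\ne0$.

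Write $X_k=(x_{k-1},x_k)$. Tails and scalar multiples of relaxed orbits are relaxed orbits, and $\|X_{k+1}\|\le C\|X_k\|$ with a uniform constant. The relaxed orbits with $\|X_0\|=1$ form a compact set under termwise convergence, because both BB values are continuous at every nonzero $s_k$.

**4.2. Estimates for the extreme coordinates.** The first lemma will be applied to the smallest eigenvalue and the second to the largest.

**Lemma 4.2.** *Suppose that (2.1) holds with $\beta_k\in[0,1/2]$ and $a_k\in[0,\rho_0]$. Then $\xi_k=O(\rho_0^k)$.*

*Proof.* Set $h=1/(2\rho_0)\in(1/2,9/16]$. For $(v,w)\in\mathbb R^2$, define

$$\mathcal N(v,w)=\sup_{j\ge0}|\zeta_j|,\qquad \zeta_{-1}=v,\quad\zeta_0=w,\quad \zeta_{j+1}=\tfrac32\zeta_j-h\zeta_{j-1}.$$

The characteristic roots $t_\pm$ are real and lie in $(0,1)$, so $\mathcal N$ is a norm. We claim that $\mathcal N(1,1)\le1$ and $\mathcal N(-1,0)\le1$.

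In both cases, the identity $\zeta_{j+1}-t_-\zeta_j=t_+(\zeta_j-t_-\zeta_{j-1})$ gives $\zeta_j\ge0$ for $j\ge0$. With $D_j=2\zeta_j-\zeta_{j-1}$, we have

$$D_{j+1}=D_j-(2h-1)\zeta_{j-1},\qquad \zeta_j=\tfrac12(D_j+\zeta_{j-1}).$$

For $(1,1)$, it follows that $D_j\le1$ and $\zeta_j\le1$. For $(-1,0)$, the values $\zeta_1=h$, $\zeta_2=3h/2$, and $\zeta_3=h(9/4-h)$ are below one, and

$$D_j\le D_4=1+(2h-1)(1-5h/2)\le1\qquad(j\ge4).$$

This proves the claim.

Now let $(v,w)=(\rho_0^{1-k}\xi_{k-1},\rho_0^{-k}\xi_k)$. The next such pair is

$$\Big(w,\ \frac{a_k}{\rho_0}\big[(1-2\beta_k)w+2\beta_k(\tfrac32w-hv)\big]\Big).$$

It is a convex combination of $(w,0)$, $(w,w)$, and $(w,\frac32w-hv)$. Each of these has norm at most $\mathcal N(v,w)$. Hence $\rho_0^{-k}\xi_k$ is bounded. $\square$

**Lemma 4.3.** *Suppose that (2.1) holds with $\beta_k\in[0,1/2]$ and $a_k\in[-\kappa,\rho_0]$. Assume that $\bar\xi_k=\bar\xi_{k-1}$ for infinitely many $k$, including every $k\ge1$ with $a_k>0$. Then $\xi_k=O(\rho_0^k)$.*

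*Proof.* Call $k$ *alternating* if, after possibly changing the sign of the whole sequence,

$$\xi_k\ge0,\qquad\bar\xi_k\ge0,\qquad\xi_{k+1}\le0.$$

In this case $\bar\xi_{k+1}\le\xi_{k+1}\le0$. If $\bar\xi_{k+1}=\bar\xi_k$, both values are zero, and the sequence vanishes from index $k+1$ on. Otherwise $a_{k+1}\le0$, and $k+1$ is alternating. Since equality occurs infinitely often, one alternating index forces the sequence to vanish eventually.

Suppose therefore that no index is alternating. Then $\bar\xi_k\neq0$ for all $k$, and $a_k\le0$ implies $\xi_k\bar\xi_k<0$. Since $\beta_k\le1/2$,

$$a_k\le0\quad\Longrightarrow\quad \xi_k\xi_{k-1}>0,\quad|\xi_k|\le\tfrac13|\xi_{k-1}|,\quad|\bar\xi_k|\le\tfrac12|\xi_{k-1}|. \tag{4.1}$$

This proves the lemma if $a_k\le0$ for all $k\ge1$.

Otherwise, consider $l$ consecutive indices $i,\dots,k$, with $i\ge1$, at which the multipliers are positive. Then $\bar\xi_{i-1}=\dots=\bar\xi_k$. For $i<j<k$, this gives $1=(1+\beta_{j+1})a_j-\beta_{j+1}a_{j-1}$, and hence

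$$1-a_j\le\tfrac13(1-a_{j-1}).$$

Since $1-a_j\ge1/\kappa$, we obtain $3^{l-2}\le\kappa$. Together with $\kappa\ge9$, this yields $l\le\kappa/2$ and $\rho_0^l\ge1/2$.

Take the group $i,\dots,k$ maximal. By (4.1) at $k+1$, the value $\xi_k$ has the sign of $\xi_{k+1}=a_k\bar\xi_k$. Since $\xi_k=a_{k-1}\bar\xi_k$, it follows that $a_{k-1}>0$ and $|\xi_k|\le\rho_0|\bar\xi_{i-1}|$. For every $j>k$ before the next positive multiplier, (4.1) now gives

$$|\bar\xi_j|\le\tfrac12\,3^{-(j-k-1)}\rho_0|\bar\xi_{i-1}|\le\rho_0^{\,j-i+1}|\bar\xi_{i-1}|.$$

For $i\le j\le k$, the final bound holds with an extra factor two. Concatenating the groups gives $\bar\xi_j=O(\rho_0^j)$. Finally, $|\xi_{j+1}|\le\kappa|\bar\xi_j|$. $\square$

**4.3. Linear convergence up to the threshold.**

**Lemma 4.4.** *For each $\rho\in(\rho_0,1)$, there is $C$ such that every relaxed orbit satisfies $\|X_k\|\le C\rho^k\|X_0\|$.*

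*Proof.* We consider orbits supported in a set $\mathcal I$ of coordinates and use induction on $|\mathcal I|$. The empty set is trivial.

First, each such orbit has a coordinate $i\in\mathcal I$ with $X_k^i=O(\rho_0^k)$. Indeed, whenever $s_k\ne0$, (3.1) gives

$$\min_{l\in\mathcal I}\lambda_l\le1/\gamma_k\le\max_{l\in\mathcal I}\lambda_l.$$

If $s_k\ne0$ for all large $k$, Lemma 4.2 applies to a tail of the coordinate with the smallest eigenvalue. Otherwise, Lemma 4.3 applies to the coordinate with the largest eigenvalue.

The induction hypothesis, used with a smaller $\rho$, provides $T$ such that $\|X_T\|\le\frac14\rho^T\|X_0\|$ for orbits supported in proper subsets of $\mathcal I$. A coordinate that vanishes in $X_0$ vanishes forever. By compactness, there is therefore $\theta>0$ such that $\|X_T\|\le\frac12\rho^T\|X_0\|$ whenever $\|X_0^l\|\le\theta\|X_0\|$ for some $l\in\mathcal I$. Applying this to tails gives

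$$\|X_{k+T}\|\le\max\big\{\tfrac12\rho^T\|X_k\|,\ C'\|X_k^i\|\big\}.$$

Thus $\rho^{-k}\|X_k\|\to0$ along every orbit.

In particular, each orbit with $\|X_0\|=1$ has an index $k\ge1$ with $\|X_k\|<\rho^k$. This is an open condition, so compactness bounds the first such index uniformly. Repeated application to tails proves the lemma. $\square$

**Theorem 4.5.** *Let $g$ be $C^2$ near a stationary point $x^*$, with $\mu I\preceq\nabla^2g(x^*)\preceq LI$. Let*

$$1-\frac1{\max\{L/\mu,9\}}<\rho<1.$$

*There are $\delta,C>0$ such that every run of Algorithm 1 with all $\beta_k\le\frac12+\delta$, and with $x_0,x_1$ within distance $\delta$ of $x^*$, satisfies*

$$\|x_k-x^*\|\le C\rho^k\big(\|x_0-x^*\|+\|x_1-x^*\|\big). \tag{4.2}$$

*For the quadratic (1.1), no restriction on $x_0,x_1$ is needed, and $\limsup\beta_k\le1/2$ already implies $\|x_k-x^*\|=O(\rho^k)$.*

*Proof.* Let $x^*=0$ and $H=\nabla^2g(0)$. By Lemma 4.4, choose $T$ such that $\|X_T\|\le\frac12\rho^T\|X_0\|$ for all relaxed orbits. We claim that there is $\delta_1>0$ for which

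$$\|X_{k+T}\|\le\rho^T\|X_k\| \tag{4.3}$$

whenever $k\ge1$, the weights involved are at most $\frac12+\delta_1$, and $y_{k-1},\dots,y_{k+T-1}$ lie in the ball of radius $\delta_1$.

Otherwise, take violating segments with $\delta_1\to0$ and divide each by $\|X_k\|$. Along these segments, $\nabla g(y_j)=H_j'y_j$ and $d_j=H_j''s_j$, where the averaged Hessians $H_j',H_j''$ tend to $H$. A subsequence therefore converges to an initial segment of a relaxed orbit with $\|X_0\|=1$ and $\|X_T\|\ge\rho^T$. This is a contradiction.

While the extrapolated points remain in the ball, each step enlarges $\|X_k\|$ by a bounded factor. For sufficiently small $\delta$, induction using (4.3) keeps the whole run in the ball and gives (4.2). For a quadratic, scaling removes the ball condition. If $\limsup\beta_k\le1/2$, then (4.3) holds for all large $k$. $\square$

**4.4. A seven-step block.** We turn to divergence. Fix $\beta\in(1/2,1]$ and set

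$$A=1+\beta,\quad B=1+2\beta,\quad\Pi=\beta^7,\quad S=\sum_{i=1}^7\beta^i,\quad R_*=\frac{\sqrt\beta}{A^3},\quad E_*=\beta^4A^3.$$

A constant $m_*>0$ will be chosen in Lemma 4.7. For small $\varepsilon>0$, let

$$H=\operatorname{diag}(\varepsilon,1,\lambda_q,\lambda_r),\qquad\lambda_q=c\varepsilon^{-4},\quad\lambda_r=c\varepsilon^{-6},\quad c=\beta^5A^2B^2m_*. \tag{4.4}$$

Write $x_k=(u_k,p_k,q_k,r_k)$. The coordinate $p$ will overshoot, $q$ and $r$ will generate the steps, and $u$ is needed only at the start.

The *state* at time $k$ is $(x_{k-1},x_k,y_{k-1})$. Its parameters are

$$\nu=p_k-p_{k-1},\qquad z=\frac{p_k}{\nu},\qquad E=\frac{\varepsilon^5|q_k|}{|\nu|},\qquad R=\frac{|r_k|}{\varepsilon^5|q_k|}.$$

The remaining entries will satisfy

$$|\bar p_{k-1}|,|q_{k-1}|,|\bar q_{k-1}|\le\varepsilon^{-2}|\nu|,\qquad|r_{k-1}|,|\bar r_{k-1}|\le\varepsilon|\nu|, \tag{4.5}$$

$$|u_{k-1}|,|\bar u_{k-1}|,|u_k|\le\varepsilon|\nu|. \tag{4.6}$$

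For $m>0$ and $\sigma=\pm1$, define

$$Y=\frac{z+S}{\Pi},\qquad\alpha=Y+\sigma m,\qquad\varphi_\sigma(z,m)=Y+\sigma\frac{Y(Y-1)}m. \tag{4.7}$$

The next lemma prescribes one step artificially. Section 4.7 will make that step coincide with the BB1 value. We write $U\simeq V$ for $U=V(1+O(\chi))$.

**Lemma 4.6.** *Consider a state satisfying (4.5)–(4.6). Let $z,\log E,\log R,\log m$ range over a fixed bounded set, with $\alpha\ge1$. Suppose that $\varepsilon\le\chi$ and that the next seven weights are within $\chi$ of $\beta$, where $\chi$ is sufficiently small.*

*There is $\hat\gamma>0$, continuous in the state and $m$, with the following property. Take seven BB1 steps, replacing the third value $\gamma^{\rm BB1}$ by $\hat\gamma$. Then*

$$\frac{\hat\gamma}{\gamma^{\rm BB1}}\simeq\frac{\beta+(R/R_*)^2}{1+\beta}. \tag{4.8}$$

*The new state satisfies (4.5), and its parameters obey*

$$\frac{R'}{R_*}\simeq\Big(\frac R{R_*}\Big)^{-3}\Big(\frac E{E_*}\Big)^{-2},\qquad \frac{E'}E\simeq\Big(\frac R{R_*}\Big)^2\frac{m_*}m, \tag{4.9}$$

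$$z'=\varphi_\sigma(z,m)+O(\chi),\qquad|\nu'|\simeq\frac{\Pi m}{\alpha}|\nu|. \tag{4.10}$$

*Throughout the block, the secant vectors are nonzero, the steps are at most $2$, and the iterates have norm at least $|\nu|$.*

*Proof.* Relabel the initial time as $1$. By scaling and changing coordinate signs, assume that $\nu=1$, $q_1=E\varepsilon^{-5}$, and $r_1=ER$.

The calculations below show successively that $\gamma_1,\dots,\gamma_6=O(\varepsilon^4)$. Consequently, $u$ remains $O(\varepsilon)$ and $p$ coasts:

$$s_i^p\simeq\beta^i\quad(2\le i\le7),\qquad\bar p_7=\Pi Y+O(\chi),\qquad\bar p_7-p_7\simeq\Pi.$$

All multipliers are computed from (2.2).

*Step 1.* We have $s_1^q\simeq\bar q_1\simeq AE\varepsilon^{-5}$, $s_1^r\simeq\bar r_1\simeq AER$, and $s_1^p=O(\varepsilon^{-2})$. Thus $1-\gamma_1\lambda_q=O(\varepsilon^6)$, and

$$q_2=O(\varepsilon),\qquad r_2\simeq-AER\varepsilon^{-2}.$$

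*Step 2.* Here $\bar q_2\simeq-\beta E\varepsilon^{-5}$, $s_2^q\simeq-BE\varepsilon^{-5}$, and $s_2^r\simeq\bar r_2\simeq-A^2ER\varepsilon^{-2}$. Hence $1-\gamma_2\lambda_q\simeq A^4R^2\varepsilon^4/B^2$, and

$$q_3\simeq-\frac{\beta A^4R^2E}{B^2}\varepsilon^{-1},\qquad r_3\simeq A^2ER\varepsilon^{-4}.$$

*Step 3.* Now $\bar q_3\simeq Aq_3$, $s_3^q\simeq\beta E\varepsilon^{-5}$, and $s_3^r\simeq\bar r_3\simeq A^3ER\varepsilon^{-4}$. Therefore

$$\frac1{\lambda_q\gamma_3^{\rm BB1}}\simeq1+\frac{A^6R^2}{\beta^2}.$$

We choose $\hat\gamma$ so that $q$ almost stops. Put $q_4=q_3+d$. If the next three steps were exactly $1/\lambda_r$, their $q$-multipliers would be $1-\varepsilon^2$. With the actual weights, $s_7^q$ would then equal $c_1d+c_2q_3$, where $c_1\simeq\beta^4$ and $c_2=O(\varepsilon^2)$ depend only on $\varepsilon$ and the weights. Define $d$ by

$$c_1d+c_2q_3=\Pi\varepsilon^2\sqrt{(\alpha-1)/c}, \tag{4.11}$$

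and define $\hat\gamma$ by $(1-\hat\gamma\lambda_q)\bar q_3=q_3+d$. Then $d=O(\varepsilon)$ and $\hat\gamma\lambda_q\simeq\beta/A$. This proves (4.8) and gives

$$r_4\simeq-K\varepsilon^{-6},\qquad K=\beta A^2ER.$$

*Step 4.* We have $s_4^r\simeq\bar r_4\simeq-AK\varepsilon^{-6}$ and $s_4^q=O(\varepsilon^{-1})$. Thus $1-\gamma_4\lambda_r=O(\varepsilon^{10})$ and $r_5=O(\varepsilon^4)$.

*Step 5.* Here $\bar r_5\simeq\beta K\varepsilon^{-6}$ and $s_5^r\simeq BK\varepsilon^{-6}$. Since $s_5^q=O(\varepsilon)$, the numerator in (2.2) is dominated by $s_5^p\simeq\beta^5$. Hence

$$1-\gamma_5\lambda_r\simeq-\frac{\beta^{10}}{B^2K^2}\varepsilon^{12},\qquad r_6\simeq-\frac{\beta^{11}}{B^2K}\varepsilon^6.$$

*Step 6.* We have $\bar r_6=O(\varepsilon^4)$, $s_6^r\simeq-\beta K\varepsilon^{-6}$, and $s_6^q=O(\varepsilon)$. Thus $1-\gamma_6\lambda_r=O(\varepsilon^{12})$ and $r_7=O(\varepsilon^{16})$.

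*Step 7.* The last three $q$-multipliers were $1-\varepsilon^2+O(\varepsilon^{12})$. Therefore $s_7^q$ differs from (4.11) by $O(\varepsilon^{11})$. Moreover,

$$\bar q_7\simeq q_7\simeq q_3,\qquad\bar r_7\simeq\frac{\beta^{12}}{B^2K}\varepsilon^6,\qquad s_7^r=O(\varepsilon^4).$$

It follows that $\|s_7\|^2\simeq\Pi^2$ and $\langle s_7,Hs_7\rangle\simeq\alpha\Pi^2$, so $\gamma_7\simeq1/\alpha$. Consequently,

$$p_8=\frac{\Pi Y(\alpha-1)}\alpha+O(\chi),\quad\nu'\simeq\frac{\sigma\Pi m}\alpha,\quad q_8\simeq-\frac{\lambda_q}\alpha q_3,\quad r_8\simeq-\frac{\lambda_r}\alpha\bar r_7.$$

These relations give (4.10), together with

$$R'\simeq\frac{\beta^{10}}{A^6R^3E^2},\qquad E'\simeq\frac{cA^4R^2E}{\beta^6B^2m},$$

which is (4.9). The remaining assertions follow from the displayed sizes. $\square$

**4.5. An expanding periodic orbit.** This is the only point in the construction where $\beta>1/2$ is needed.

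**Lemma 4.7.** *There are $m_*>0$ and sequences $z_j^*\in\mathbb R$, $\sigma_j=\pm1$, with a common period $n+1$, such that $z_0^*<0$ and $z_{j+1}^*=\varphi_{\sigma_j}(z_j^*,m_*)$. The corresponding values in (4.7) satisfy*

$$\alpha_j>1,\qquad|\partial_z\varphi_{\sigma_j}(z_j^*,m_*)|>1,\qquad\prod_{j=0}^n\frac{\Pi m_*}{\alpha_j}>1.$$

*Proof.* Since $\beta>1/2$, there are an integer $i$ and $\eta\in(0,1/2)$ such that

$$\sum_{l=1}^{7i}\beta^l>1+2\eta. \tag{4.12}$$

For $n\ge2$ and $m\ge1$, start from $z_0=-\eta$ and use $\sigma_0=\dots=\sigma_{n-1}=1$, $\sigma_n=-1$. Then $Y_0>1$, and $Y_{j+1}\ge Y_j+1$ for $j<n$. Hence $Y_n>n+1$.

The value $z_{n+1}=Y_n(m+1-Y_n)/m$ is below $-3$ at $m=1$ and is positive for large $m$. Choose $m$ so that it equals $-\eta$. Then $Y_n(Y_n-m-1)=\eta m$, which gives

$$1<\alpha_n=Y_n-m<1+\eta,\qquad m>n-1.$$

Clearly $\alpha_j>1$ for $j<n$. The derivatives are $\Pi^{-1}(1+\sigma_j(2Y_j-1)/m)$. They exceed one in modulus because $Y_j>1$ and $Y_n>m+1$.

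Set $\nu_j=\prod_{l<j}\Pi m/\alpha_l$ and $P_j=z_j\nu_j$. For $j<n$,

$$P_{j+1}-P_j=\nu_j(S-\Pi Y_j/\alpha_j)>0.$$

As $n\to\infty$, we have $m\to\infty$. For fixed $j$, it follows that $\nu_j\to\Pi^j$ and $Y_j/\alpha_j\to0$. Thus $P_i\to-\eta+\sum_{l=1}^{7i}\beta^l$. By (4.12), for large $n$,

$$\nu_{n+1}=\frac{(P_n+S\nu_n)m}{Y_n\alpha_n}\ge\frac{P_i}{1+\eta}\cdot\frac m{m+2}>1.$$

Take this $m$ as $m_*$ and extend the sequences periodically. $\square$

**4.6. The starting phase.** We must reach a state covered by Lemma 4.6 from rest, and we must do so after the weights have approached their limit. The constants below may depend on the waiting time, the weights, $\tau$, $J$, and $c$, but not on $\varepsilon$ or $e$.

**Lemma 4.8.** *Let $\beta_k\in(0,1]$ for $k\ge1$. Fix $\tau\in(0,1]$, an integer $W\ge1$, and a compact interval $J\subset(-\infty,0)$. Set $k_0=6W+4$.*

*For small $\varepsilon$, there are initial points depending continuously on $e\in[-\frac1{10},\frac1{10}]^3$, and steps $\hat\gamma\in(0,1)$ depending continuously on $e$ and $z\in J$, with the following property. Run Algorithm 1 on (4.4) with BB1 and $\gamma_0=\tau/\lambda_r$, replacing step $k_0-1$ by $\hat\gamma$. All secant vectors up to that step are nonzero. The state at time $k_0$ has parameter $z$, satisfies (4.5), and obeys*

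$$\frac{\hat\gamma}{\gamma_{k_0-1}^{\rm BB1}}\asymp\varepsilon^{2e_1},\quad E\asymp\varepsilon^{-e_2},\quad R\asymp\varepsilon^{e_3},\quad|u_{k_0-1}|+|u_{k_0}|=O(\varepsilon^{5/2}|\nu|). \tag{4.13}$$

*Proof.* Put $M=\lambda_q/\varepsilon\asymp\varepsilon^{-5}$, and define

$$\omega_i=\varepsilon^{-(1-2e_1)3^{i-W}}\quad(0\le i\le W),\qquad\ell_W=1,\qquad\ell_{i+1}=\ell_i\omega_iM^{-2}.$$

Thus $\omega_i\to\infty$ and $\omega_i=o(M)$. Take $u_0=\ell_0$ and $q_0=\ell_0\omega_0^{1/2}M^{-5/2}$. Round $i$ begins at time $6i+1$. Within a round we use local times $1,2,\dots$, and write $\omega=\omega_i$, $\ell=\ell_i$, $\ell'=\ell_{i+1}$.

*The rounds $i<W$, with $p=r=0$.* We show inductively that, at the start of a round, $u_1$ and $\bar u_1$ have the same sign and

$$u_1\asymp\bar u_1\asymp\ell,\quad\bar q_1\asymp\ell\omega^{1/2}M^{-5/2},\quad q_1=O(\bar q_1),\quad0\le1-\varepsilon\gamma_1=O(\omega M^{-2}). \tag{4.14}$$

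For round zero, this follows from (2.2), because $s_1$ is parallel to $Hx_0$.

Step 1 gives $u_2=O(\ell')$, with $u_1u_2\ge0$, and $q_2\asymp\ell\omega^{1/2}M^{-3/2}$. At step 2, we have $s_2^u\asymp\ell$ and $s_2^q\asymp q_2$, so $1-\varepsilon\gamma_2\asymp\omega M^{-2}$. Hence

$$u_3\asymp\ell',\qquad u_1u_3<0,\qquad q_3\asymp\ell\omega^{1/2}M^{-1/2}.$$

At step 3, we still have $s_3^u\asymp\ell$, while $s_3^q\asymp q_3$. Therefore

$$\varepsilon\gamma_3\asymp1/\omega,\qquad q_4\asymp\ell'M^{5/2}\omega^{-3/2}.$$

The numbers $u_3$ and $u_3-u_2$ have the same sign and are of order $\ell'$. During steps 3–6, the $u$-multipliers are $1-o(1)$, so $u_k,\bar u_k,s_k^u$ have this sign and order for $4\le k\le7$. Indeed, for $k=4,5,6$ in turn, we have $s_k^q\asymp q_4$ and

$$1-\gamma_k\lambda_q\asymp(\ell'/q_4)^2.$$

Since $\bar q_4\asymp\bar q_5\asymp q_4$, it follows that

$$q_5\asymp q_6\asymp\ell'\omega^{3/2}M^{-5/2},\qquad q_7=o(q_6),\qquad\bar q_7\asymp q_6,\qquad s_7^q=O(q_6).$$

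This gives (4.14) for the next round, because $\omega_{i+1}=\omega^3$.

*Adding $p$ and $r$.* Under the steps just described, the $p$-multipliers in a round $i<W$ have orders

$$\varepsilon^{-1},\quad\varepsilon^{-1},\quad(\varepsilon\omega)^{-1},\quad1,\quad1,\quad1.$$

The first three are large. The last three are $1-o(1)$ and act while $p$ moves away from zero. Thus no cancellation occurs.

Every $r$-multiplier after step zero is large. If $(1+\beta_1)\tau\ne1$, then $\bar r_2\asymp\varepsilon^{-7}r_0$; otherwise $r_2=0$ and $\bar r_2\asymp r_0$. In both cases, $\bar r_{k+1}\asymp r_{k+1}\asymp\gamma_k\lambda_r\bar r_k$ for $k\ge2$.

Hence the orders of $p$ and $r$ never decrease, and their total amplifications are powers of $\varepsilon$ with exponents affine in $e_1$. Choose $p_0,r_0$ as the powers of $\varepsilon$ for which

$$\bar p_{6W+1}\asymp\varepsilon^{5+e_1+e_2},\qquad\bar r_{6W+1}\asymp\varepsilon^{23+e_1+e_3}.$$

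Induction on $k$ shows that these coordinates do not alter the estimates for the rounds $i<W$. For $2\le k\le6W$, they add only $O(\varepsilon^9)$ to $\|s_k\|^2$ and $\langle s_k,Hs_k\rangle$. By comparison, $|s_k^u|$ is bounded below, and $\lambda_q\bar q_1^2$ in (4.14) is at least of order $\varepsilon/\omega\ge\varepsilon^2$. For $k=1$, the $u$- and $q$-entries of $Hx_0/\varepsilon$ are bounded below, while the other two are $O(\varepsilon^3)$ and $O(\varepsilon^{15})$.

*The last round.* At its local times $k=1,2,3$, we obtain successively

$$s_k^u\asymp1,\quad\bar p_k\asymp\varepsilon^{6-k+e_1+e_2},\quad\bar q_k\asymp\varepsilon^{17-5k+e_1},\quad\bar r_k\asymp\varepsilon^{30-7k+e_1+e_3}.$$

Indeed, (2.2) gives $1-\varepsilon\gamma_k=O(\varepsilon^6)$ for $k=1,2$. In particular, $u_2,u_3=O(\varepsilon^6)$. At step 3, $1/\gamma_3^{\rm BB1}\asymp\lambda_q\bar q_3^2\asymp\varepsilon^{2e_1}$.

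Choose $\hat\gamma$ so that $p_4=|z|p_3/(1+|z|)$. Since $\bar p_3/p_3>1$, we have $\hat\gamma\in(0,1)$ and $\hat\gamma\asymp1$. The new state has parameter $z$, and

$$\nu\asymp\varepsilon^{3+e_1+e_2},\quad q_4\asymp\varepsilon^{-2+e_1},\quad r_4\asymp\varepsilon^{3+e_1+e_3},\quad u_4=O(\varepsilon^6).$$

These estimates give (4.5) and (4.13). $\square$

**4.7. Divergence above the threshold.**

**Theorem 4.9.** *Let $\beta_k\in(0,1]$ for $k\ge1$, with $\beta_k\to\beta>1/2$. Fix $\tau\in(0,1]$ and one of the rules BB1 and BB2. There are a strictly convex quadratic on $\mathbb R^4$, an initial point, and constants $C>0$, $\varrho>1$ such that Algorithm 1 with $\gamma_0=\tau/\lambda_{\max}(H)$ satisfies*

$$s_k\ne0,\qquad\|x_k-x^*\|\ge C\varrho^k\qquad(k\ge1).$$

*Proof.* The map $x\mapsto H^{-1/2}x$ turns a BB1 run into a BB2 run with the same steps. It therefore suffices to treat BB1.

*Choice of intervals.* Take the orbit in Lemma 4.7 and the matrix (4.4). Choose closed intervals $J_j$ of a common small radius centered at $z_j^*$, with $J_0\subset(-\infty,0)$. Then choose $\delta>0$ so small that the following hold whenever $|\log(m/m_*)|\le9\delta$:

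1. $\alpha>1$ on $J_j$, with the sign $\sigma_j$;
2. $\varphi_{\sigma_j}(\cdot,m)$ sends the endpoints of $J_j$ strictly outside $J_{j+1}$, on opposite sides;
3. the minima of $\Pi m/\alpha$, taken over $J_j$ and these $m$, have product greater than one over a period.

The unknowns are $e\in[-\frac1{10},\frac1{10}]^3$ and, for every $j\ge0$,

$$z_j\in J_j,\qquad|v_j|\le\delta,\qquad|w_j|\le3\delta,\qquad|t_j|\le9\delta.$$

Put $R_j=R_*\exp v_j$, $E_j=E_*\exp w_j$, and $m_j=m_*\exp t_j$. We choose $\chi$ small, then $W$ so that $|\beta_k-\beta|\le\chi$ for $k\ge6W+4$, and finally $\varepsilon\le\chi$ small.

*A modified run.* Perform the starting phase of Lemma 4.8 with parameters $(e,z_0)$. Follow it by the blocks of Lemma 4.6, using $(m_j,\sigma_j)$ in block $j$. Before that block, reset the state parameters to $(z_j,E_j,R_j)$. To do so, translate $p_{k-1},p_k$ by the same amount and multiply $q_k,r_k$ by positive factors. A reset changes neither $\nu$ nor the entries in (4.5)–(4.6).

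We check inductively that Lemma 4.6 applies. Condition (4.5) is supplied by Lemmas 4.8 and 4.6. By (4.10) and property 3, the velocities at the starts of the blocks satisfy

$$|\nu_j|\ge C_0G^j|\nu_0|, \tag{4.15}$$

where $C_0>0$ and $G>1$ are independent of $\varepsilon$ and the unknowns.

For (4.6), set $U_k=|u_k|+\varepsilon^{-1/2}|u_k-u_{k-1}|$. From step $k_0-1$ on, the $u$-multipliers lie in $[1-2\varepsilon,1]$. Hence

$$U_{k+1}\le(1+2\sqrt\varepsilon)U_k,\qquad|\bar u_{k-1}|\le2|u_k|\qquad(k\ge k_0).$$

By (4.13), $U_{k_0}=O(\varepsilon^2|\nu_0|)$. For small $\varepsilon$, we have $(1+2\sqrt\varepsilon)^7\le G$, so (4.15) gives (4.6) at every block. The modified run is therefore well defined and depends continuously on the unknowns.

*Removal of the modifications.* We impose three equations on the starting phase. Its prescribed step must equal the BB1 value, and its output must have $E=E_0$ and $R=R_0$. Its parameter $z$ already equals $z_0$. By (4.13), the logarithmic errors in these equations have opposite signs on the faces $e_i=\pm1/10$, for $i=1,2,3$ respectively.

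For block $j$, we require the following four errors to vanish. Their expansions come from (4.8)–(4.10):

$$\begin{aligned}
\log(\hat\gamma/\gamma^{\rm BB1})&=\log\frac{\beta+\exp(2v_j)}{1+\beta}+O(\chi),\\
\log(R'/R_{j+1})&=-2w_j-3v_j-v_{j+1}+O(\chi),\\
\log(E'/E_{j+1})&=-t_j+2v_j+w_j-w_{j+1}+O(\chi),\\
z'-z_{j+1}&=\varphi_{\sigma_j}(z_j,m_j)-z_{j+1}+O(\chi).
\end{aligned}$$

Pair them with $v_j,w_j,t_j,z_j$, in that order. For small $\chi$, each error has opposite signs on the two faces of its unknown, whatever the other unknowns are. This is immediate for the first error. For the next two it follows from $6\delta>4\delta$ and $9\delta>8\delta$, and for the last it follows from property 2.

Fix $T$ and freeze the unknowns with $j\ge T$. Lemma 2.1 gives a solution of the starting equations and of all block equations with $j<T$. As $T$ increases, the solution sets of these equations form a decreasing family of nonempty closed subsets of the compact product of all the intervals. Their intersection is nonempty.

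At a point of this intersection, every reset is the identity and every prescribed step is the BB1 step. The modified run is thus a run of Algorithm 1. Its iterates in block $j$ have norm at least $|\nu_j|$, and (4.15) proves the theorem with $\varrho=G^{1/7}$. $\square$

Theorems 4.5 and 4.9 give the following characterization.

**Corollary 4.10.** *Let $\beta_k\in(0,1]$ for $k\ge1$, with $\beta_k\to\beta$, and fix $\tau\in(0,1]$. Algorithm 1 with BB1, or with BB2, and with $\gamma_0=\tau/\lambda_{\max}(H)$ converges on every strictly convex quadratic from every initial point if and only if $\beta\le1/2$. In particular, it can diverge with the weights (1.3).*

**Remark 4.11.** Since all secant vectors in Theorem 4.9 are nonzero, each iterate depends continuously on $x_0$ near the divergent initial point. For every $\Gamma$, there is therefore a nonempty open set of initial points whose error is amplified by more than $\Gamma$. Above the threshold, a uniform estimate such as (4.2) cannot be restored by discarding a null set.

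## 5. CONCLUSION

Raydan's convergence theorem survives Nesterov extrapolation exactly up to the weight $1/2$. Up to this value, the spectral trial of HA-AIPG converges on quadratics with one gradient per iteration and no objective evaluations. Above it, both classical BB rules can diverge from a standard initialization.

Two questions remain. The convergence theorem covers the geometric-mean step, but the divergence construction does not, so we have shown only that its threshold is at least $1/2$. We also do not know whether the divergent initial points can have positive measure.

## REFERENCES

[1] M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414, 2020.

[2] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8(1):141–148, 1988.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

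[4] Y.-H. Dai and L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. *IMA Journal of Numerical Analysis*, 22(1):1–10, 2002.

[5] N. Eiamniran, P. Cholamjiak, and J.-C. Yao. A hybrid adaptive restart framework for accelerated inexact proximal gradient methods in non-convex optimization. *Journal of Decision Making and Healthcare*, 2026.

[6] A. Friedlander, J. M. Martínez, B. Molina, and M. Raydan. Gradient method with retards and generalizations. *SIAM Journal on Numerical Analysis*, 36(1):275–289, 1999.

[7] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104(6):545–550, 1997.

[8] D. Li, X. Jiang, and M. Hong. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.

[9] D. Li and R. Sun. On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205, 2021.

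[10] J. Lu et al. ePlace-MS: Electrostatics-based placement for mixed-size circuits. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, 34(5):685–698, 2015.

[11] Y. E. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27(2):372–376, 1983.

[12] M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA Journal of Numerical Analysis*, 13(3):321–326, 1993.

[13] S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.

[14] S. Yang and Y.-X. Yuan. R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. arXiv:2609.12100, 2026.

[15] P. Zgliczyński and M. Gidea. Covering relations for multidimensional dynamical systems. *Journal of Differential Equations*, 202(1):32–58, 2004.
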